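\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\allowdisplaybreaks

\begin{document}
\title{Monotonicity of the Initial Value of Backward Stochastic Differential Equations of Mean-Field Type with Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the backward equation of a partially observed mean-field system, whose driver contains $\E[y]$ and $\E[z]$ computed under the reference probability, and ask when $y(0)$ is nondecreasing in the terminal and running payoffs. We give a necessary and sufficient condition when $y$ is scalar, the observation drift is bounded, and the driver is deterministic, Lipschitz and $C^1$ apart from the additive running payoff. The answer depends on the sensor. Suppose that the observation drift is a bounded Lipschitz function $H$ of a scalar state with bounded drift, constant volatilities and a nonzero unobserved noise. Then the sufficient conditions of Buckdahn, Li and Peng are also necessary, unless $H(x)=h_0+h_1\tanh(\alpha x+\beta)$. Each of these exceptional sensors admits a monotone equation that depends on $\E[z]$.
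\end{abstract}

\section{Introduction}

The initial value of a backward stochastic differential equation (BSDE in short) is widely used as a recursive utility or a price; see \cite{DE,EPQ}. This use rests on the comparison theorem, which ensures that a larger payoff never receives a smaller value. For the mean-field BSDEs introduced in \cite{BDLP,BLP}, comparison can fail. Buckdahn, Li and Peng \cite[Theorem 3.2]{BLP} proved it for generators that do not involve the mean field of $z$ and are nondecreasing in the mean field of $y$. They showed by two examples that neither condition can simply be dropped. Conditions of the same kind appear in \cite{LLZ,DEH,HHTW}. Li, Li and Xing \cite{LLX} used Malliavin calculus to allow dependence on the law of $z$, under further conditions on the data being compared. All these conditions are sufficient ones, and we know of no characterization of the generators whose initial value is monotone.

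Meng, Shi and Tang \cite{MST} studied the control of a mean-field forward-backward system with observation noise. Their backward equation is driven by the physical observation noise, whereas the means $\E[y]$, $\E[z_1]$, $\E[z_2]$ in its driver are taken under the reference probability. The sensor links the two probabilities, so it is natural to ask for which drivers \emph{and which sensors} $y(0)$ is monotone. The question also bears on their verification theorem. In their formula for the difference of two costs, the Taylor remainder of the terminal condition is multiplied by an adjoint variable of unknown sign. The theorem assumes a linear terminal condition, for which this remainder vanishes.

The contribution of this paper is to answer the question for scalar $y$, bounded observation drifts, and deterministic $C^1$ Lipschitz drivers to which the forward state and the control contribute an additive term.
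\begin{enumerate}
\item[(i)] The initial value is monotone if and only if a single scalar process, which we call a floor, exists (Theorems \ref{th:nec} and \ref{th:suf}). The floor does not depend on the payoffs.
\item[(ii)] A monotone equation can violate the conditions of \cite{BLP} only at times when its driver is affine in $(z,\E[z])$, up to a null set. For deterministic observation drifts the criterion is explicit, and the exceptions include change-point models (Corollaries \ref{co:rigid} and \ref{co:det}).
\item[(iii)] For a bounded Lipschitz sensor $H$ of a scalar hidden state as in Assumption \ref{a:2}, such a violation is possible if and only if $H(x)=h_0+h_1\tanh(\alpha x+\beta)$, constants included (Theorem \ref{th:tanh}).
\end{enumerate}
The main idea is that a solution can be changed on a rare event, either to move its mean or to leave the mean field almost unchanged. This separates the mean-field adjoint equation into a family of ordinary linear equations, all of whose solutions must be nonnegative. We also use three known devices: the exact difference formula of \cite{MY,MST}, a minimal-capital construction as in superhedging \cite{EQ}, and the Girsanov shifts behind the support theorem \cite{SV}.

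Section 2 states the problem and the assumptions. Section 3 derives a variation formula and the family of linear equations. Section 4 proves the necessary and the sufficient condition and classifies the sensors.

\section{Formulation of Problem}

Fix $T<\infty$. Let $B=(W,Y)$ be a two-dimensional standard Brownian motion on $(\Omega,\F,\PP)$, with augmented natural filtration $\{\F_t\}$. The symbol $\E$ always refers to $\PP$. We put $e_2=(0,1)$, and $C$ denotes a constant that may change from line to line. We use the following spaces:
\begin{enumerate}
\item[$\bullet$] $M^2$: the progressively measurable processes $\psi$ with $\E\int_0^T|\psi|^2dt<\infty$;
\item[$\bullet$] $S^2$: the adapted c\`adl\`ag processes $\psi$ with $\E\sup_t|\psi(t)|^2<\infty$.
\end{enumerate}

As in \cite{MST}, $Y$ is the observation and $\PP$ is the reference probability. Fix a control $u$. It determines the forward state, hence the observation drift $h(t)$ and the observation noise
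\[
W^u(t)=Y(t)-\int_0^th(s)ds .
\]
The physical probability $\PP^u$ has density process $\rho$, where $d\rho=\rho h\,dY$ and $\rho(0)=1$. For $y\in\R$, $z=(z_1,z_2)$ and $\Theta=(y,z)$, consider
\begin{equation}\label{bsde}
\left\{\begin{aligned}
dy(t)&=\big[f(t,\Theta(t),\E[\Theta(t)])-\varphi(t)\big]dt+z_1(t)dW(t)+z_2(t)dW^u(t),\\
y(T)&=\xi .
\end{aligned}\right.
\end{equation}
The data $(\xi,\varphi)\in L^2(\F_T)\times M^2$ are the terminal and running payoffs. They collect the terms that involve the forward state and the control. We write the arguments of $f$ as $p=(y,z)\in\R^3$ and $m=(y',z')\in\R^3$.

\begin{ass}\label{a:1}
The process $h$ is bounded and progressively measurable. The function $f:[0,T]\times\R^3\times\R^3\to\R$ is Borel and $f(\cdot,0,0)\in L^2(0,T)$. It is $C^1$ in $(p,m)$ with uniformly bounded derivatives.
\end{ass}

This assumption is in force throughout. Put
\[
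g(t,p,m)=-f(t,p,m)+h(t)z_2 .
\]
Then \eqref{bsde} reads $-dy=[g(t,\Theta,\E\Theta)+\varphi]dt-\la z,dB\ra$. The functions $g_y,g_{y'},g_{z'}$ are deterministic, and only $g_z$ is random. Since $g$ is uniformly Lipschitz, the standard contraction argument gives a unique solution $(y,z)\in S^2\times M^2$, which is Lipschitz in the data; see the proofs of \cite[Theorem 3.1 and Lemma 3.1]{BLP}. We set $V(\xi,\varphi)=y(0)$.

\begin{definition}
$V$ is \emph{monotone} if $V(\xi,\varphi)\le V(\tilde\xi,\tilde\varphi)$ whenever $\xi\le\tilde\xi$ a.s.\ and $\varphi\le\tilde\varphi$ $dt\otimes d\PP$-a.e.
\end{definition}

\begin{pro}
Find all pairs $(f,h)$ for which $V$ is monotone.
\end{pro}

With the signs in \eqref{bsde}, the conditions of Buckdahn, Li and Peng at time $t$ are
\begin{equation}\label{BLP}
f_{z'}(t,p,m)=0\quad\text{and}\quad f_{y'}(t,p,m)\le0\qquad\text{for all }(p,m).
\end{equation}
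The next assumption is used only in Lemma \ref{le:fast} and Theorem \ref{th:tanh}.

\begin{ass}\label{a:2}
We have $h(t)=H(x(t))$, where $H:\R\to\R$ is bounded and Lipschitz and
\[
dx(t)=b(t)dt+\sigma_1dW(t)+\sigma_2dW^u(t),\qquad x(0)=x_0\in\R .
\]
Here $b$ is bounded and progressively measurable, and $\sigma=(\sigma_1,\sigma_2)$ is constant with $\sigma_1\ne0$.
\end{ass}

Thus the drift may depend on the state, the control and their means, and the state and observation noises may be correlated. We have $dx=\mu\,dt+\la\sigma,dB\ra$, where $\mu=b-\sigma_2h$ is bounded.

\section{A Variation Formula for the Initial Value}

For any $\R^3$-valued $\Theta\in M^2$ and any deterministic $m\in L^2(0,T;\R^3)$, let $k=k^{\Theta,m}\in S^2$ solve
\begin{equation}\label{adj}
dk=\big(g_yk+\E[g_{y'}k]\big)dt+\big\la g_zk+\E[g_{z'}k],dB\big\ra,\qquad k(0)=1,
\end{equation}
with the derivatives evaluated at $(t,\Theta(t),m(t))$. If $\Theta$ solves \eqref{bsde} and $m=\E\Theta$, we call $k$ the adjoint process of $\Theta$. For the cost $y(0)$ it is the process $-\bar\rho\bar k$ in the notation of \cite{MST}.

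Write $\nabla g$ for the gradient in $(p,m)$. The inequalities of Doob and Gronwall give
\begin{equation}\label{stab}
\E\sup_t|k^{\tilde\Theta,\tilde m}-k^{\Theta,m}|^2\le C\,\E\int_0^T|\nabla g(t,\tilde\Theta,\tilde m)-\nabla g(t,\Theta,m)|^2\,|k^{\Theta,m}|^2dt .
\end{equation}
By dominated convergence, $k^{\Theta^n,m^n}\to k^{\Theta,m}$ in $S^2$ whenever $(\Theta^n,m^n)\to(\Theta,m)$ in $dt\otimes d\PP$-measure.

\begin{lemma}\label{le:var}
Let $\Theta,\tilde\Theta$ solve \eqref{bsde} with data $(\xi,\varphi)$, $(\tilde\xi,\tilde\varphi)$, and let $k$ be the adjoint process of $\Theta$. Then
\begin{equation}\label{diff}
V(\tilde\xi,\tilde\varphi)-V(\xi,\varphi)=\E\Big[k(T)(\tilde\xi-\xi)+\int_0^Tk\,(\tilde\varphi-\varphi+\varrho)\,dt\Big],
\end{equation}
where $\Delta=\tilde\Theta-\Theta$ and
\[
\varrho=g(t,\tilde\Theta,\E\tilde\Theta)-g(t,\Theta,\E\Theta)-\la\nabla g(t,\Theta,\E\Theta),(\Delta,\E\Delta)\ra .
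\]
Moreover, for all data $(\eta,\psi)$,
\begin{equation}\label{der}
\frac{d}{d\eps}V(\xi+\eps\eta,\varphi+\eps\psi)\Big|_{\eps=0}=\E\Big[k(T)\eta+\int_0^Tk\psi\,dt\Big].
\end{equation}
Consequently, $V$ is monotone if and only if every adjoint process is nonnegative.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $k(\tilde y-y)$ and take expectations. The stochastic integrals are martingales, because each integrand is a product of an $S^2$ process and an $M^2$ process. This gives \eqref{diff}.

For the perturbation in \eqref{der} we have $\|\Delta\|_{M^2}\le C|\eps|$. Also $|\varrho|\le\delta_\eps(|\Delta|+|\E\Delta|)$, where the processes $\delta_\eps$ are uniformly bounded and tend to $0$ in measure. Hence
\[
\E\int_0^T|k\varrho|\,dt\le C|\eps|\,\|k\delta_\eps\|_{M^2}=o(\eps),
\]
which proves \eqref{der}. If $V$ is monotone, the choice $\eta=0$, $\psi=1_{\{k<0\}}$ and the continuity of $k$ give $k\ge0$. Conversely, if all adjoint processes are nonnegative, then $V$ has a nonnegative derivative along the segment joining two ordered data.
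\end{proof}

We next remove the constraint $m=\E\Theta$.

\begin{lemma}\label{le:free}
If $V$ is monotone, then $k^{\Theta,m}\ge0$ for all $\Theta\in M^2$ and $m\in L^2(0,T;\R^3)$.
\end{lemma}

\begin{proof}
Write $\Theta=(y,z)$, and let $dy^n=n(y-y^n)dt+\la z,dB\ra$ with $y^n(0)=0$. Then $\Theta^n=(y^n,z)$ solves \eqref{bsde} with $\xi=y^n(T)$ and $\varphi=-n(y-y^n)-g(t,\Theta^n,\E\Theta^n)$. Moreover,
\[
y^n(t)=\int_0^tne^{-n(t-s)}y(s)ds+\int_0^te^{-n(t-s)}\la z(s),dB(s)\ra
\]
converges to $y$ in $M^2$. Lemma \ref{le:var} and \eqref{stab} give $k^{\Theta,\E\Theta}\ge0$ for every $\Theta\in M^2$.

Now choose $E_n\in\F_{T/n}$ with $\PP(E_n)=1/n$, and put
\[
\tilde\Theta^n(t)=\Theta(t)+n1_{E_n}1_{\{t>T/n\}}\big(m(t)-\E\Theta(t)\big).
\]
Then $\tilde\Theta^n\in M^2$, $\tilde\Theta^n\to\Theta$ in measure, and $\E\tilde\Theta^n(t)=m(t)$ for $t>T/n$. A second use of \eqref{stab} completes the proof.
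\end{proof}

For $v=(p,\hat p,m)\in\R^9$ define two affine functions of $r\in\R$:
\begin{align*}
F(t,r;v)&=\big[g_y(t,p,m)-g_y(t,\hat p,m)\big]r+g_{y'}(t,\hat p,m)(1-r),\\
G(t,r;v)&=g_z(t,p,m)\,r+g_{z'}(t,\hat p,m).
\end{align*}
In the proof below, $p$ is the value of $\Theta$ on a rare event and $\hat p$ is its value elsewhere. For a deterministic step function $v:[0,T]\to\R^9$, let $\kappa^v$ solve the linear equation
\begin{equation}\label{test}
d\kappa=F(t,\kappa;v(t))dt+\la G(t,\kappa;v(t)),dB\ra,\qquad\kappa(0)=1,
\end{equation}
which has no mean-field term.

\begin{theorem}\label{th:test}
If $V$ is monotone, then $\kappa^v\ge0$ for every step function $v$.
\end{theorem}

\begin{proof}
Let $\hat k=k^{\hat p,m}$. Since $g_y,g_{y'},g_{z'}$ are deterministic,
\[
K(t):=\E\hat k(t)=\exp\int_0^t(g_y+g_{y'})(s,\hat p,m)ds>0,
\]
and the two expectations in the equation of $\hat k$ form the pair $\chi=(\chi_1,\chi_2)=K\,(g_{y'},g_{z'})(t,\hat p,m)$. By the product rule, $k^*=K\kappa^v$ solves
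\begin{equation}\label{tag}
dk^*=\big(g_y(t,p,m)k^*+\chi_1\big)dt+\la g_z(t,p,m)k^*+\chi_2,dB\ra,\qquad k^*(0)=1 .
\end{equation}
Replacing $p$ by $\hat p$ on $[0,\delta]$ changes $k^*$ by $o(1)$ in $S^2$ as $\delta\to0$. So we may assume $p=\hat p$ on some interval $[0,\delta]$.

Partition $\Omega$ into events $E_1,\dots,E_n\in\F_\delta$ of probability $1/n$. The process $\Theta^j=p1_{E_j}+\hat p1_{E_j^c}$ is adapted, so $k^j:=k^{\Theta^j,m}\ge0$ by Lemma \ref{le:free}. Let $\chi^j$ be the pair of expectations in the equation of $k^j$. By \eqref{stab},
\[
\max_j\int_0^T|\chi^j-\chi|^2dt\le C\max_j\E\big[1_{E_j}\sup_t|\hat k(t)|^2\big]\longrightarrow0\qquad(n\to\infty).
\]
On $[0,\delta]$ we have $k^j=\hat k$ and $\chi^j=\chi$. Hence the nonnegative process $\sum_j1_{E_j}k^j$ is adapted and solves \eqref{tag} with $\chi$ replaced by $\sum_j1_{E_j}\chi^j$. This forcing term converges to $\chi$ in $M^2$. Therefore $\sum_j1_{E_j}k^j\to k^*$ in $S^2$, and $k^*\ge0$.
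\end{proof}

\section{Main Results}

Put
\[
\Lambda(t,r)=\inf_{v\in\R^9}F(t,r;v).
\]
This function is deterministic and Lipschitz in $r$. It is Borel, since the infimum may be taken over $\mathbb Q^9$.

\begin{definition}
A \emph{floor} for $(f,h)$ is a nonnegative process $\lambda\in S^2$ with $\lambda(0)\le1$ such that
\begin{equation}\label{floor}
d\lambda(t)=\Lambda(t,\lambda(t))dt+\la\zeta(t),dB(t)\ra-dA(t),
\end{equation}
where $A$ is adapted, c\`adl\`ag and nondecreasing with $A(0)=0$, and, $dt\otimes d\PP$-a.e.,
\begin{equation}\label{match}
\zeta(t)=g_z(t,p,m)\lambda(t)+g_{z'}(t,\hat p,m)\qquad\text{for all }(p,\hat p,m)\in\R^9 .
\end{equation}
\end{definition}

The process $\lambda\equiv0$ is a floor exactly when \eqref{BLP} holds for a.e.\ $t$. We begin with necessity.

\begin{theorem}[{\bf Necessary Condition}]\label{th:nec}
Under Assumption \ref{a:1}, if $V$ is monotone, then a floor exists. If $h$ is also deterministic, the floor can be chosen deterministic, with values in $[0,1]$.
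\end{theorem}

\begin{proof}
Let $\mathbb D$ be the set of dyadic multiples of $T$ in $[0,T]$. Let $\mathcal V$ be the countable set of $\mathbb Q^9$-valued step functions with jumps in $\mathbb D$. For $v\in\mathcal V$, let $\Gamma^v>0$ solve the homogeneous part of \eqref{test} with $\Gamma^v(0)=1$. The flow of \eqref{test} is
\[
\kappa^v_{s,t}(r)=\kappa^v(t)+\big(r-\kappa^v(s)\big)\frac{\Gamma^v(t)}{\Gamma^v(s)},\qquad s\le t .
\]
It is affine and increasing in $r$, and a.s.\ it depends on $v$ only through $v|_{[s,t]}$.

For $s\in\mathbb D$, let $\mathcal R_s$ be the set of real $\F_s$-measurable random variables $r$ such that
\begin{equation}\label{safe}
\kappa^v_{s,t}(r)\ge0\quad\text{a.s., for all }v\in\mathcal V\text{ and }t\in\mathbb D\cap[s,T].
\end{equation}
Its elements are nonnegative (take $t=s$), and it is closed under countable infima. Theorem \ref{th:test} gives $1\in\mathcal R_0$. Since $\mathcal V$ is closed under concatenation, $\kappa^v_{s,t}$ maps $\mathcal R_s$ into $\mathcal R_t$. In particular $\kappa^v(s)\in\mathcal R_s$. Thus $\ell(s)=\operatorname{ess\,inf}\mathcal R_s$ belongs to $\mathcal R_s$, and for $s\le t$ in $\mathbb D$,
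\[
0\le\ell(s)\le\kappa^v(s),\qquad \ell(t)\le\kappa^v_{s,t}(\ell(s)).
\]
Outside one null set, each process $(\kappa^v-\ell)/\Gamma^v$ is therefore nonnegative and nondecreasing on $\mathbb D$.

Let $\lambda(t)$ be the right limit of $\ell$ along $\mathbb D$ for $t<T$, and put $\lambda(T)=\ell(T)$. For every $v\in\mathcal V$ we obtain
\[
0\le\lambda=\kappa^v-\Gamma^vD^v\le\kappa^v,
\]
with $D^v$ adapted, c\`adl\`ag and nondecreasing. Hence $\lambda\in S^2$ and $\lambda(0)\le1$. For constant $v\in\mathbb Q^9$, integration by parts gives
\[
d\lambda=F(t,\lambda;v)dt+\la G(t,\lambda;v),dB\ra-\Gamma^vdD^v .
\]
A continuous local martingale of finite variation is constant. So $\zeta=G(t,\lambda;v)$ does not depend on $v\in\mathbb Q^9$, and \eqref{match} follows by continuity in $v$. Pathwise, the signed measure $d\lambda-\la\zeta,dB\ra$ is at most $F(t,\lambda;v)dt$ for each $v\in\mathbb Q^9$. Its singular part is thus nonpositive and its density is at most $\Lambda(t,\lambda)$. This proves \eqref{floor}.

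Finally, let $h$ be deterministic. Condition \eqref{safe} says that $r\ge Z_s$ a.s., where $Z_s$ is the supremum of the zeros of the countably many maps $\kappa^v_{s,t}$. The variable $Z_s$ is now independent of $\F_s$. So \eqref{safe} is equivalent to $r\ge\operatorname{ess\,sup}Z_s$, where the right side is a number. Thus $\ell$ and $\lambda$ are deterministic. For $v\equiv0$ we have $\E\kappa^v(t)=1$, and so $\lambda\le1$.
\end{proof}

\begin{theorem}[{\bf Sufficient Condition}]\label{th:suf}
Under Assumption \ref{a:1}, if a floor $\lambda$ exists, then every adjoint process satisfies
\[
\E[k(t)]>0,\qquad k(t)\ge\lambda(t)\,\E[k(t)],\qquad 0\le t\le T .
\]
In particular, $V$ is monotone.
\end{theorem}

\begin{proof}
Let $k$ be the adjoint process of $\Theta$. Put $K=\E k$ and $q=k-K\lambda$, so that $\dot K=\E[(g_y+g_{y'})k]$ and $q(0)\ge0$. Let $(\hat\Theta,\hat k)$ be a copy of $(\Theta,k)$ on a second probability space, with expectation $\hat\E$. With $v=(\Theta(t),\hat\Theta(t),\E\Theta(t))$, the definitions of $F$ and $G$ give
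\begin{align*}
\hat\E[F(t,\lambda;v)\hat k]&=g_yK\lambda+\E[g_{y'}k]-\lambda\dot K,\\
\hat\E[G(t,\lambda;v)\hat k]&=g_zK\lambda+\E[g_{z'}k].
\end{align*}
By \eqref{match}, the second expression equals $K\zeta$. Combining \eqref{adj} and \eqref{floor}, we get
\[
dq=(g_yq+S)dt+\la g_zq,dB\ra+K\,dA,\qquad S=\hat\E\big[\big(F(t,\lambda;v)-\Lambda(t,\lambda)\big)\hat k\big].
\]

Let $t_*=\inf\{t:K(t)\le0\}\wedge T$, which is deterministic. On $[0,t_*]$ we have $K\ge0$, hence $k\ge q$. Since $0\le F-\Lambda\le C(1+\lambda)$, it follows that $S\ge-C(1+\lambda)\E[q^-]$ there. Let $d\Gamma=\Gamma(g_ydt+\la g_z,dB\ra)$ with $\Gamma(0)=1$. Variation of constants gives
\[
q^-(t)\le C\int_0^t\frac{\Gamma(t)}{\Gamma(s)}(1+\lambda(s))\,\E[q^-(s)]\,ds,\qquad t\le t_* .
\]
We have $\E[\Gamma(t)/\Gamma(s)\mid\F_s]\le C$ and $\lambda\in S^2$. Taking expectations and applying Gronwall's inequality, we find $q\ge0$ on $[0,t_*]$. Then $k\ge0$ and $\dot K\ge-CK$ on this interval. So $K(t_*)>0$ and $t_*=T$. Lemma \ref{le:var} completes the proof.
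\end{proof}

Condition \eqref{match} is very restrictive wherever the floor is positive.

\begin{corollary}\label{co:rigid}
Under Assumption \ref{a:1}, let $V$ be monotone. Then for a.e.\ $t$, either \eqref{BLP} holds or there are $c(t),\bar c(t)\in\R^2$ such that
\begin{equation}\label{aff}
f(t,y,z,y',z')=f(t,y,0,y',0)-\la c(t),z\ra-\la\bar c(t),z'\ra .
\end{equation}
In particular, if \eqref{aff} fails for a.e.\ $t$, then for any $h$, $V$ is monotone if and only if \eqref{BLP} holds for a.e.\ $t$.
\end{corollary}

\begin{proof}
Let $\lambda$ be a floor. Since $\lambda=\lambda^+$, the Tanaka--Meyer formula \cite[Section IV.7]{Pr} shows that $\int1_{\{\lambda(s-)=0\}}d\lambda(s)$ is nondecreasing. By \eqref{floor}, $\zeta=0$ and $\Lambda(t,0)\ge0$ a.e.\ on $\{\lambda=0\}$. For a.e.\ $t$ we can fix an $\omega$ at which this implication and \eqref{match} both hold. Put $r=\lambda(t,\omega)$.

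If $r=0$, then $g_{z'}(t,\cdot)=0$ and $\inf g_{y'}(t,\cdot)=\Lambda(t,0)\ge0$, which is \eqref{BLP}. If $r>0$, we use that $rf_z(t,p,m)+f_{z'}(t,\hat p,m)$ does not depend on $(p,\hat p,m)$. Then $f_z$ is a function of $(t,m)$ alone. As $f$ is Lipschitz in $m$ uniformly in $z$, this function does not depend on $m$. So $f_{z'}$ is constant in $(\hat p,m)$ too, and \eqref{aff} holds. For the last assertion, apply Theorem \ref{th:suf} with $\lambda\equiv0$.
\end{proof}

\begin{corollary}\label{co:det}
Under Assumption \ref{a:1}, let $h$ be deterministic. Then $V$ is monotone if and only if there is a c\`adl\`ag function $\theta:[0,T]\to[0,1]$ of finite variation such that $d\theta\le\Lambda(t,\theta)dt$ and, for a.e.\ $t$,
\[
g_{z'}(t,\hat p,m)=-\theta(t)\,g_z(t,p,m)\qquad\text{for all }(p,\hat p,m).
\]
\end{corollary}

\begin{proof}
Such a $\theta$ is a floor with $\zeta=0$. Conversely, let $\theta$ be the deterministic floor of Theorem \ref{th:nec}. Taking expectations in \eqref{floor} shows that it has finite variation. Hence $\zeta=0$.
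\end{proof}

The case $h=0$ of this corollary covers mean-field BSDEs without observation noise.

\begin{example}
Let $h$ be deterministic. Let $\tau$ be a $[0,\infty]$-valued random time with law $\nu$, independent of $B$, and put $\theta(t)=\nu((t,\infty])$. The driver $f=\theta(t)h(t)z_2'$ satisfies Corollary \ref{co:det}. Equation \eqref{adj} becomes $dk=h(k-\theta)dY$, so
\[
k(t)=\theta(t)+\int_{[0,t]}\frac{\rho(t)}{\rho(s)}\,\nu(ds).
\]
This is the likelihood ratio in Shiryaev's change-point problem \cite{Sh}. By \eqref{diff}, $V$ is the expectation of $\xi+\int_0^T\varphi\,dt$ in the model where the sensor emits pure noise until time $\tau$ and works afterwards.

Now let $h$ be constant. The driver $f=z_2'$, which for $h=0$ is the counterexample \cite[Example 3.1]{BLP}, gives a monotone $V$ exactly when $h\ge1$. A term in $\E[z]$ can even restore monotonicity. For $h=1$, the driver $f=y'$ does not give a monotone $V$, whereas $f=y'+(1-e^{t-T})z_2'$ does, with $\theta(t)=1-e^{t-T}$.
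\end{example}

We turn to sensors that observe a hidden state. The next lemma uses the fact that, over a short time, the two noises can steer the pair $(x,\kappa)$ along either of two vector fields.

\begin{lemma}\label{le:fast}
Suppose that Assumption \ref{a:2} holds. Let $\kappa\in S^2$ solve
\begin{equation}\label{kap}
d\kappa=a(t)(1-\kappa)dt+\big\la\big(c(t)+H(x(t))e_2\big)\kappa+\bar c(t),dB\big\ra,
\end{equation}
where $a,c,\bar c$ are bounded, Borel and deterministic. Let $t_0\in(0,T)$ be a Lebesgue point of $(c,\bar c)$. Suppose that $\kappa\ge r_*$ a.s.\ on $[t_0,t_0+\delta]$ for some constants $r_*$ and $\delta>0$. Then there is a smooth function $L:\R\to[r_*,\infty)$ such that
\begin{equation}\label{ode}
\sigma_1L'=c_1(t_0)L+\bar c_1(t_0),\qquad\sigma_2L'=\big(c_2(t_0)+H\big)L+\bar c_2(t_0).
\end{equation}
\end{lemma}

\begin{proof}
For a step function $w:[0,1]\to\R^2$, consider
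\begin{equation}\label{ctl}
\dot X=\la\sigma,w\ra,\qquad\dot R=\big\la\big(c(t_0)+H(X)e_2\big)R+\bar c(t_0),w\big\ra,
\end{equation}
started at $(x(t_0),\kappa(t_0))$. We first show that $R(1)\ge r_*$ a.s.

For $0<\eps<\delta$, Girsanov's theorem gives a probability $\mathbb Q^\eps\sim\PP$, equal to $\PP$ on $\F_{t_0}$, under which $B$ has drift $\eps^{-1}w((t-t_0)/\eps)$ on $[t_0,t_0+\eps]$. Let a superscript $\eps$ on a process denote evaluation at time $t_0+\eps s$. For a $\mathbb Q^\eps$-Brownian motion $\tilde B$ and $0\le s\le1$,
\begin{align*}
dx^\eps&=\eps\mu^\eps ds+\la\sigma,w\,ds+\sqrt\eps\,d\tilde B\ra,\\
d\kappa^\eps&=\eps a^\eps(1-\kappa^\eps)ds+\big\la(c^\eps+H(x^\eps)e_2)\kappa^\eps+\bar c^\eps,\,w\,ds+\sqrt\eps\,d\tilde B\big\ra .
\end{align*}
We have $\E^{\mathbb Q^\eps}[\sup_s|x^\eps-X|^2\mid\F_{t_0}]\le C\eps$ and $\sup_s|R|\le C(1+|\kappa(t_0)|)$. Since $H$ is bounded and Lipschitz, Gronwall's inequality gives
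\[
\E^{\mathbb Q^\eps}|\kappa^\eps(1)-R(1)|^2\le C\big(1+\E\kappa(t_0)^2\big)\Big(\eps+\int_0^1|(c^\eps,\bar c^\eps)-(c,\bar c)(t_0)|^2ds\Big)\longrightarrow0 .
\]
Now $\kappa^\eps(1)\ge r_*$ holds $\mathbb Q^\eps$-a.s. The variable $R(1)$ is $\F_{t_0}$-measurable, so its law is the same under $\mathbb Q^\eps$ and $\PP$. Thus $R(1)\ge r_*$ a.s.

Apply this to the countably many $w$ with rational values and jump times, and use the continuous dependence of \eqref{ctl} on $w$. We obtain one starting point in $\R^2$ whose set $O$ of endpoints, over all step functions $w$, lies in $\R\times[r_*,\infty)$. System \eqref{ctl} is linear in $w$, so controls can be concatenated and rescaled to $[0,1]$. Hence $O$ is invariant, in both time directions, under the two flows given by $w=(1,0)$ and $w=(0,1)$.

Since $\sigma_1\neq0$, every fibre $O_x=\{r:(x,r)\in O\}$ is nonempty. Put $L(x)=\inf O_x\ge r_*$. In time $s$, the $i$th flow maps $O_x$ onto $O_{x+\sigma_is}$ by an increasing affine map. It therefore sends $(x,L(x))$ to $(x+\sigma_is,L(x+\sigma_is))$. For $i=1$ this shows that $L$ solves the first equation in \eqref{ode} and is smooth. For $i=2$, differentiation at $s=0$ gives the second equation, also when $\sigma_2=0$.
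\end{proof}

\begin{theorem}[{\bf Classification of Sensors}]\label{th:tanh}
Suppose that Assumptions \ref{a:1} and \ref{a:2} hold, and consider the sensors
\begin{equation}\label{tanh}
H(x)=h_0+h_1\tanh(\alpha x+\beta),\qquad h_0,h_1,\beta\in\R,\quad\alpha\ne0 .
\end{equation}
\begin{enumerate}
\item[(i)] If $H$ is not of the form \eqref{tanh}, then $V$ is monotone if and only if \eqref{BLP} holds for a.e.\ $t$.
\item[(ii)] Let $H$ be of the form \eqref{tanh}. Take $M\ge2|\alpha|\,\|\mu\|_\infty+2\alpha^2|\sigma|^2$ and put $\theta(t)=e^{-Mt}/(1+e^{2(\alpha x_0+\beta)})$. Then $V$ is monotone for
\begin{equation}\label{exc}
f=-2\alpha\la\sigma,z-\theta(t)z'\ra+(h_0+h_1)z_2-2h_1\theta(t)z_2',
\end{equation}
although $f_{z'}\neq0$ at every time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency is the case $\lambda\equiv0$ of Theorem \ref{th:suf}. For necessity, we first show that a nonnegative solution $L$ of \eqref{ode} must vanish identically. By the first equation, $L$ is affine or is a constant plus an exponential. Being nonnegative on $\R$, it has the form
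\[
L(x)=l_0+l_1e^{2\alpha x},\qquad l_0,l_1\ge0,\quad\alpha\ne0 .
\]
Suppose that $L\not\equiv0$. Then $L>0$, and since $L'=2\alpha(L-l_0)$, the second equation gives
\[
H=2\alpha\sigma_2-c_2(t_0)-\frac{2\alpha\sigma_2l_0+\bar c_2(t_0)}{L}.
\]
If $l_1=0$, then $H$ is constant. If $l_0=0$, then $1/L$ is unbounded, so the bounded function $H$ is again constant. Otherwise $1/L=(1-\tanh(\alpha x+\beta))/(2l_0)$ with $e^{2\beta}=l_1/l_0$. In each case $H$ has the form \eqref{tanh}, a contradiction.

Now let $V$ be monotone. Fix $(p,m)\in\mathbb Q^6$ and take $v\equiv(p,p,m)$. The process $\kappa=\kappa^v$ is nonnegative by Theorem \ref{th:test}, and it solves \eqref{kap} with
\[
(a,c,\bar c)(t)=-(f_{y'},f_z,f_{z'})(t,p,m).
\]
Let $t_0\in(0,T)$ be a Lebesgue point of $(a,c,\bar c)$. Lemma \ref{le:fast} with $r_*=0$ gives a nonnegative solution $L$ of \eqref{ode}. Since $L\equiv0$, we get $\bar c(t_0)=0$.

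Suppose that $a(t_0)<0$, and choose $t_1\in(t_0,T]$ with $\int_{t_0}^{t_1}a\,ds<0$. The process $(1-\kappa(t))\exp\int_0^ta\,ds$ is a martingale. Hence, for $t\le t_1$,
\[
1-\kappa(t)=e^{\int_t^{t_1}a\,ds}\,\E[1-\kappa(t_1)\mid\F_t]\le e^{\int_t^{t_1}a\,ds}.
\]
So $\kappa\ge r_*>0$ on some interval $[t_0,t_0+\delta]$. Lemma \ref{le:fast} then gives a positive solution of \eqref{ode}, which is impossible. Thus $\bar c=0$ and $a\ge0$ a.e. Continuity in $(p,m)$ gives \eqref{BLP} for a.e.\ $t$.

(ii) Here $\Lambda=0$. Put
\[
\lambda(t)=\theta(t)\big(1+e^{2(\alpha x(t)+\beta)}\big).
\]
This process is positive, belongs to $S^2$ and starts at $1$. By It\^o's formula,
\[
d\lambda=\big[-M\lambda+(2\alpha\mu+2\alpha^2|\sigma|^2)(\lambda-\theta)\big]dt+2\alpha(\lambda-\theta)\la\sigma,dB\ra,
\]
and the drift is nonpositive. From $\tanh s=1-2/(1+e^{2s})$ we get $(h-h_0-h_1)\lambda=-2h_1\theta$. Therefore
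\[
g_z\lambda+g_{z'}=2\alpha(\lambda-\theta)\sigma+\big[(h-h_0-h_1)\lambda+2h_1\theta\big]e_2=2\alpha(\lambda-\theta)\sigma .
\]
So $\lambda$ is a floor, and Theorem \ref{th:suf} applies. Finally, $f_{z_1'}=2\alpha\sigma_1\theta\ne0$.
\end{proof}

The driver \eqref{exc} depends on $b$ only through a bound. If the drift is bounded uniformly over controls, one driver therefore works for all of them. The simplest instance is
\[
x=W,\qquad H(x)=\tanh x,\qquad f=-2z_1+z_2+e^{-2t}(z_1'-z_2').
\]
By part (i), the same driver is not monotone for any bounded Lipschitz sensor outside \eqref{tanh}, however close to $\tanh$ it may be.

We close with the consequence for verification theorems. Let $h$ not depend on the control. Call a family of data $(\xi^u,\varphi^u)$, indexed by a convex set, \emph{convex} if both entries are convex in $u$ for the almost everywhere order. This covers a forward state that is affine in the control, composed with convex payoffs. Call $\bar u$ \emph{stationary} if all one-sided directional derivatives of $J(u)=V(\xi^u,\varphi^u)$ at $\bar u$ exist and are nonnegative.

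\begin{corollary}
Suppose that Assumption \ref{a:1} holds and that $f$ is concave in $(p,m)$. Then stationary points minimize $J$ for every convex family of data if and only if a floor exists.
\end{corollary}

\begin{proof}
If a floor exists, then $k\ge0$ and $\varrho\ge0$ in \eqref{diff}. So $V$ has a supporting affine functional at every point and is convex. Since $V$ is also monotone, $J$ is convex, and its stationary points are minima.

If no floor exists, Theorem \ref{th:nec} and Lemma \ref{le:var} give data $(\xi,\varphi)$ whose adjoint process satisfies $\E\int_0^Tk^-dt>0$. For $u\in\R$ take the convex family $\xi^u=\xi$, $\varphi^u=\varphi+u^21_{\{k<0\}}$. By \eqref{der},
\[
J(u)=J(0)-u^2\,\E\int_0^Tk^-dt+o(u^2).
\]
Thus $u=0$ is stationary but is not a minimum.
\end{proof}

\end{document}
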